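# Confidence Regions for Level Sets at Critical Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mammen and Polonik construct confidence regions for a density level set $\{f\ge\lambda\}\subset\mathbb R^d$ by thresholding a kernel estimator. They assume that $\nabla f$ does not vanish on the contour $\{f=\lambda\}$. We determine how well the threshold can be calibrated without this assumption. A threshold is judged by its attained level, the coverage probability it would give on a fresh sample. Let $d\ge2$ and $0<\lambda<\max f$, let $f$ have three bounded derivatives, and let the bandwidth $h$ lie in a specified range around $n^{-1/(d+4)}$. We construct a threshold that is asymptotically valid for all such $f$ and asymptotically exact for each real analytic one. The attained level can be made to converge to $1-\alpha$ at each density of a Denjoy–Carleman class if and only if the class is quasianalytic. In the other classes, a single critical point on the contour defeats any given rule. If $nh^{d+4}\log n=o((\log\log n)^2)$, the attained level can still be confined asymptotically to $[1-\alpha,\sqrt{1-\alpha}\,]$, and the upper end cannot be lowered. For the remaining bandwidths, including $h\asymp n^{-1/(d+4)}$, it cannot be kept away from both 0 and 1.

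*AMS subject classifications.* Primary 62G15, Secondary 62G07, 26E10.

*Keywords and phrases.* Level sets, critical points, kernel density estimation, lower bounds, quasianalytic classes.

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$. For $\lambda>0$ put
$$\mathcal C=\{f\ge\lambda\},\qquad \mathcal C^-=\{f>\lambda\},\qquad \Gamma=\{f=\lambda\}.$$
Given a kernel estimator $\widehat f_n$ with bandwidth $h$, Mammen and Polonik (2013) choose a threshold $b$ from the data so that the event
$$\{\widehat f_n>\lambda+b\}\subset\mathcal C^-\quad\text{and}\quad \mathcal C\subset\{\widehat f_n\ge\lambda-b\}\tag{1.1}$$
has probability tending to $1-\alpha$. Their threshold estimates a quantile of the supremum of $|\widehat f_n-f|$ over a tube around $\Gamma$. Their Theorem 3.1 requires $\|\nabla f\|$ to be bounded away from zero near $\Gamma$. This excludes the critical levels, among them those at which clusters merge. We ask how far the requirement can be weakened.

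When the normalized estimator has a continuous tight limit, critical points do little harm. For every continuous target on a compact set, the limiting coverage is then determined by the limit process on $\Gamma$ (Telschow et al., 2023, Corollary 3). Kernel estimators have no such limit, and for them the answer is different.

Let $F_{n,f}(b)$ be the probability of (1.1) for a fixed $b$. We call $F_{n,f}(b_n)$ the *attained level* of a data-dependent threshold $b_n$. Suppose it must lie asymptotically in $[1-\alpha,q]$ at each density of a Denjoy–Carleman class. These classes form the usual scale between real analytic and $C^\infty$ functions. For $d\ge2$, $\lambda<\max f$, and under the assumptions of Section 2.2, the smallest possible $q$ is
$$q^*=\begin{cases}1-\alpha&\text{if the class is quasianalytic,}\\ \sqrt{1-\alpha}&\text{if it is not, and } nh^{d+4}\log n=o((\log\log n)^2),\\ 1&\text{otherwise.}\end{cases}\tag{1.2}$$
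One threshold, which does not depend on the class, achieves all three values. The lower bounds use fixed densities whose gradient is nonzero at every point of $\Gamma$ but one.

Section 2 collects general bounds for coverage probabilities. Section 3 contains the construction and the main results. Section 4 gives an analytic density at which calibration on the tube and calibration on the contour both fail. The lemmas are proved in the Appendix.

Later asymptotically exact regions for density level sets retain a gradient condition (Chen et al., 2017; Cheng and Chen, 2019; Qiao and Polonik, 2019). Inverting a simultaneous band needs none, but is in general conservative for a single level (Ren et al., 2024). Our threshold enlarges the estimated constraint set and keeps the estimated drift, as is done for moment inequalities by Andrews and Soares (2010) and Romano et al. (2014). The cell estimates below are a version of the double sum method (Piterbarg, 1996). Impossibility results for estimating a sampling distribution are known from model selection (Leeb and Pötscher, 2006), where they concern uniformity. Ours hold at a fixed density, which is built in stages, in the spirit of Devroye (1983).

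## 2 Calibration and bounds for coverage probabilities

### 2.1 The attained level

Write $g=f-\lambda$ and let $s$ range over $\{-1,1\}$. The event (1.1) is $\{S_n\le b\}$, where
$$S_n=\sup\{s(\widehat f_n(x)-\lambda):\ sg(x)\le0\}.\tag{2.1}$$
Thus $F_{n,f}$ is the distribution function of $S_n$.

**Lemma 2.1** *If $P_f(p\le F_{n,f}(b_n)\le q)\ge1-\delta$, then $p-\delta\le P_f(S_n\le b_n)\le q+\delta$.*

**Remark.** Convergence of the attained level to $1-\alpha$ says that $b_n$ estimates the quantile of $S_n$ consistently. It is the analogue of condition (2.5) of Mammen and Polonik. A lower bound has to concern some such property. A rule that tosses a coin, taking $b_n=0$ with probability $\alpha$ and $b_n=\infty$ otherwise, has asymptotically exact coverage without using the data.

### 2.2 Reduction to Gaussian maxima

We fix $d\ge2$, $\lambda>0$ and $\alpha\in(0,1)$. Let $K_h=h^{-d}K(\cdot/h)$ and $\widehat f_n(x)=n^{-1}\sum_iK_h(x-X_i)$. The following is assumed throughout.

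**Assumptions on $f$, the kernel and the bandwidth:**

(F) $f\in\mathcal F=\bigcup_L\mathcal F(L)$. Here $\mathcal F(L)$ consists of the $C^3$ densities with $\max f\ge\lambda+1/L$ whose partial derivatives of orders $0,\dots,3$ are bounded by $L$.

(K) $K$ is a symmetric $C^2$ probability density that vanishes outside $[-1,1]^d$.

(H) $nh^{d+4}=o(\log n)$, and $h\ge n^{-\gamma}$ for large $n$ and some $\gamma<\min\{1/d,\,3/(2d+12)\}$.

Condition (H) admits $h\asymp n^{-1/(d+4)}$ and some polynomial undersmoothing. Inequalities are meant for large $n$. The constants $c,C>0$ depend on $f$ only through $L$, unless we say otherwise. Put
$$\sigma^2=\frac{\lambda\|K\|_2^2}{nh^d},\qquad u=\lceil\sqrt{\log n}\,\rceil,\qquad B=\frac{h^2}{\sigma}.$$
Then $\sigma\le n^{-c}$ and $B=o(u)$. We have $(\widehat f_n-\lambda)/\sigma=W_n+\mu$, where $W_n$ is centered and $\mu=K_h*g/\sigma$. By Taylor's formula,
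$$\mu=g/\sigma+\theta,\qquad \theta=B\Theta+O(Bh),\qquad|\theta|+\|\nabla\theta\|\le CB,\tag{2.2}$$
with $\Theta(x)=\frac12\int z^\top\nabla^2f(x)z\,K(z)\,dz$.

Let $G$ be the centered stationary Gaussian field with covariance $R((x-x')/h)$, where $R=K*K/\|K\|_2^2$. Since $R\ge0$, increasing functionals of $G$ are nonnegatively correlated (Pitt, 1982). We refer to this as *association*.

Let $D=\{|g|\le\sigma u^2\}$. A *signed set* is a compact subset $A$ of $D\times\{-1,1\}$. For a drift $\vartheta$ with Lipschitz constant at most $n$, let
$$M(A)=\max_{(x,s)\in A}s\,(G(x)+\vartheta(x)).$$
The drift is $\vartheta=\mu$ unless another one is named.

**Lemma 2.2** *(i) With probability at least $1-C/n$, we have $|W_n|\le Cu$ on $\mathbb R^d$, and $|G|+h\|\nabla G\|\le Cu$ within distance one of $\{f\ge\lambda/4\}$.*

*(ii) Replacing $G$ by $W_n$ changes the distribution function of $M(A)$ by at most $Cn^{-c}$.*

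*(iii) $P(t\le M(A)\le t+\eta)\le C(u\eta+n^{-c})$ for all $t$ and all $\eta\ge0$.*

For $0\le e<\sigma u^2$ let $A_e=\{(x,s):x\in D,\ sg(x)\le e\}$, and let $H_e$ be the distribution function of $M(A_e)$. On the event in (i), pairs with $x\notin D$ contribute negative values to (2.1). On the other hand $S_n\ge0$, because the points of $\Gamma$ carry both signs. Hence
$$\sup_t|F_{n,f}(\sigma t)-H_0(t)|\le Cn^{-c}.\tag{2.3}$$

### 2.3 A generic comparison of signed sets

Tile $\mathbb R^d$ by closed cubes of side $h$, called *blocks*. Divide each block into $u^d$ closed cubes of side $w=h/u$, called *cells*. With $\bar\Phi$ the standard normal tail function, define
$$I(A,t)=\sum_{Q,s}\bar\Phi(\tau_{Q,s}),\qquad \tau_{Q,s}=\min\{t-s\vartheta(x):x\in Q,\ (x,s)\in A\}.$$
The sum is over cells and signs, and $\min\emptyset=\infty$. Let $\xi_{Q,s}$ be the indicator of $M(A\cap(Q\times\{s\}))>t$. Put $c_0=(d+4)^{-1/2}$.

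**Lemma 2.3** *Let $t\ge c_0u$, and let $s\vartheta(x)\le c_0u/2$ on the signed sets $A$ and $A'$. Then $\max_{Q,s} E\xi_{Q,s}\le n^{-c}$ and*
$$P(M(A)>t)\le\sum_{Q,s}E\xi_{Q,s}\le CI(A,t)+\frac1n,\qquad P(M(A)\le t)\le \frac{C}{I(A,t)}.\tag{2.4}$$
*If $I(A',t)\le\delta I(A,t)$, then*
$$P(M(A\cup A')\le t)\ge P(M(A)\le t)-C\sqrt\delta-1/n.\tag{2.5}$$

We will often use the elementary bounds
$$\bar\Phi(t+x)\le e^{-tx}\bar\Phi(t),\qquad\bar\Phi(t-x)\le e^{(t+1)x}\bar\Phi(t),\qquad t,x\ge0.\tag{2.6}$$
The set $\mathcal C^-$ contains a ball of radius $c$, and each line through this ball meets $\Gamma$. So $\Gamma$ meets at least $cw^{1-d}$ cells, and
$$I(A_0,t)\ge cw^{1-d}\,\bar\Phi(t+CB).\tag{2.7}$$
Also, $D$ meets at most $Cw^{-d}\le n$ cells. For $e\le h^2$, (2.4) therefore gives $H_e(c_0u)\le Cn^{-c}$ and $H_e(3u)\ge1-C/n$. In comparing distribution functions we may thus assume
$$c_0u\le t\le3u.\tag{2.8}$$
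In this range, a shift of $t$ by $O(B+1)$ changes $\bar\Phi(t)$ by a factor $n^{o(1)}$.

## 3 Confidence sets for density level sets without a gradient condition

Let $\widetilde f_n$ be a kernel estimator with bandwidth $n^{-1/(d+6)}$. Its kernel is Lipschitz, has compact support and integral one, and has vanishing moments of orders one and two. Put
$$\widetilde g=\widetilde f_n-\lambda,\qquad\epsilon=n^{-3/(d+6)}\log n.$$
With $G$ independent of the data, let
$$M^*=\max\big\{s\,(\sigma G(x)+K_h*\widetilde g(x)):\ |\widetilde g(x)|\le\lambda/2,\ s\widetilde g(x)\le\epsilon\big\}.$$
Our threshold $\widehat b_n$ is the positive part of the $(1-\alpha)$-quantile of $M^*$ given the data. A point where the sign of $g$ is in doubt enters $M^*$ with both signs. The other points enter with one sign and are discounted by their estimated distance from the level. Write $\pi_n=F_{n,f}(\widehat b_n)$. The bandwidth condition in (1.2) is
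$$nh^{d+4}\log n=o((\log\log n)^2),\qquad\text{equivalently}\qquad uB=o(\log u).\tag{U}$$

**Theorem 3.1** *Uniformly over $f\in\mathcal F(L)$, with probability at least $1-C/n$,*
$$\pi_n\ge1-\alpha-Cn^{-c}.$$
*If (U) holds, then in the same sense $\pi_n\le\sqrt{1-\alpha}+o(1)$.*

Next we recall the smoothness classes. Let $(m_k)$ be log-convex, with $1=m_0\le m_1$ and $\sup_{k\ge1}(m_{k+1}/m_k)^{1/k}<\infty$. The Denjoy–Carleman class $\mathcal E_m$ consists of the smooth functions that satisfy, on each compact set, a bound of the form
$$|\partial^\nu f|\le C^{|\nu|+1}\,|\nu|!\,m_{|\nu|}\qquad\text{for all }\nu.$$
A point is *flat* if all derivatives of positive order vanish there. The class is *quasianalytic* if no nonconstant member has a flat point. By the Denjoy–Carleman theorem this holds if and only if $\sum_k m_{k-1}/(km_k)=\infty$. The choice $m_k=1$ gives the real analytic functions. The choice $m_k=(k!)^a$, $a>0$, gives the Gevrey classes, which are not quasianalytic.

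**Theorem 3.2** *Fix $f\in\mathcal F$. Then $\pi_n\to1-\alpha$ in probability in each of the following cases:*

*(a) the Hessian of $f$ has rank at least two at every critical point on $\Gamma$;*

*(b) $f$ belongs to a quasianalytic class $\mathcal E_m$;*

*(c) $f$ is $C^\infty$, no point of $\Gamma$ is flat, and (U) holds.*

*In cases (a) and (b), $|\pi_n-(1-\alpha)|\le Cn^{-c}$ with probability at least $1-C/n$, with constants depending on $f$.*

By Lemma 2.1, both theorems carry over to the coverage probability. Case (a) contains the regular levels and all Morse densities in $\mathcal F$. Case (b) contains every finite normal mixture, at every level below its maximum. The next result shows where these conditions end.

**Theorem 3.3** *Suppose that $\mathcal E_m$ is not quasianalytic. Let $0<p\le q<1$, and assume that*

*(a) $q<\sqrt p$, or (b) condition (U) fails.*

*For every sequence $b_n$ of data-dependent, possibly randomized thresholds, there is a compactly supported $f\in\mathcal F\cap\mathcal E_m$, with exactly one critical point on $\Gamma$, such that*
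$$\liminf_{n\to\infty}P_f\big(p\le F_{n,f}(b_n)\le q\big)\le\tfrac12 .$$
*The critical point can be taken to be flat in case (a), and to have a Hessian of rank one in case (b).*

In particular, rank two cannot be lowered to rank one in Theorem 3.2(a), and (U) cannot be dropped from Theorem 3.2(c), whatever threshold is used. The three theorems together give the following.

**Corollary 3.4** *Consider the numbers $q\ge1-\alpha$ for which some sequence of thresholds satisfies*
$$P_f\big(1-\alpha-\eta\le F_{n,f}(b_n)\le q+\eta\big)\to1\qquad\text{for all }\eta>0,\ f\in\mathcal F\cap\mathcal E_m.$$
*The smallest of them is the number $q^*$ in (1.2), and $\widehat b_n$ achieves it.*

### 3.1 Proof of Theorems 3.1 and 3.2

By (H) we can fix $\kappa>0$ such that $\rho=n^{-\kappa}$ satisfies $\epsilon\le h^2\rho^8$ and $h\le\rho^8$. Put $\ell=h\rho^2$.

**Bracketing the threshold.** The bias of $\widetilde f_n$ is $O(n^{-3/(d+6)})$. The deviation inequality used for Lemma 2.2(i) then gives $\|\widetilde f_n-f\|_\infty\le\epsilon$ with probability at least $1-C/n$. We work on this event.

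The index set of $M^*$ contains $A_0$ and is contained in $\{f\ge\lambda/4,\ sg\le2\epsilon\}$. Points outside $D$ can be discarded as in (2.3). So, outside an event of $G$-probability at most $C/n$,
$$M(A_0)-\epsilon/\sigma\le M^*/\sigma\le M(A_{2\epsilon})+\epsilon/\sigma.$$
Since $\epsilon/\sigma\le B\rho^8$, Lemma 2.2(iii) yields
$$H_0(\widehat b_n/\sigma)\ge1-\alpha-Cn^{-c},\qquad H_{2\epsilon}(\widehat b_n/\sigma)\le1-\alpha+Cn^{-c}.\tag{3.1}$$
With (2.3), this proves the first assertion of Theorem 3.1. It remains to bound $H_{2\epsilon}$ from below in terms of $H_0$.

**Points at which $f$ nearly touches the level.** Let
$$N=\{x:\ |g(x)|\le2\epsilon,\ \operatorname{dist}(x,\Gamma)\ge\ell\}.$$

**Lemma 3.5** *We have $\|\nabla g\|\le C\sqrt\epsilon$ on $N$. The blocks meeting $N$ can be divided into two types.*

*(1) On a block of type 1, $|g|\le C\rho h^2$ and $|\mu|\le C\rho B$.*

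*(2) On a block of type 2, $|g|\le Ch^2$ and $|\mu|\le CB$. The part of $N$ in the block meets at most $Cu^{d-1}$ cells. Within distance $\ell$ of the block there is a point at which $0<|g|\le2\epsilon$ and, for some $i$, $\partial_ig=0\ne\partial_i^2g$.*

For $k=1,2$, let $N_k$ consist of the pairs $(x,\operatorname{sgn}g(x))$ with $x\in N$ in a block of type $k$. Any pair $(x,s)\in A_{2\epsilon}$ outside $A_0\cup N_1\cup N_2$ has $|g(x)|\le2\epsilon$ and lies within $\ell$ of some $z\in\Gamma$. We have $(z,s)\in A_0$. On the event in Lemma 2.2(i), the values of $G+\mu$ at $x$ and $z$ differ by at most $C(u\rho^2+\epsilon/\sigma+B\ell)$. Hence, by Lemma 2.2(iii),
$$H_{2\epsilon}(t)\ge P\big(M(A_0\cup N_1\cup N_2)\le t\big)-Cn^{-c}.\tag{3.2}$$

From now on $t$ satisfies (2.8). A block of type 2 lies in $D$. Its cells contribute at least $u^d\bar\Phi(t+CB)$ to $I(A_0,t)$, while its part of $N$ contributes at most $Cu^{d-1}\bar\Phi(t-CB)$ to $I(N_2,t)$. By (2.6),
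$$I(N_2,t)\le Cu^{-1}e^{CuB}\,I(A_0,t).\tag{3.3}$$
Under (U) the factor on the right is $u^{-1+o(1)}$.

**The square root bound.** Assume (U). By (2.3) and (3.1), it suffices to show that, uniformly in $t$ and $f\in\mathcal F(L)$,
$$H_{2\epsilon}(t)\ge H_0(t)^2-o(1).\tag{3.4}$$
If $I(A_0,t)>\sqrt u$, then $H_0(t)\le C/\sqrt u$ and (3.4) holds. So let $I(A_0,t)\le\sqrt u$. By (3.3) and (2.4), we can drop $N_2$ from (3.2) at a cost of $o(1)$.

Write $M=M(A_0)$, and let $M'$ be the same maximum with $-G$ in place of $G$. If $(x,s)\in N_1$, then $(x,-s)\in A_0$ and $|\mu(x)|\le C\rho B$. Thus $M(N_1)\le M'+C\rho B$, and
$$H_{2\epsilon}(t)\ge P(M\le t,\ M'\le t)-o(1).$$
Let $\xi_{Q,s}$ and $\xi'_{Q,s}$ be the exceedance indicators for $M$ and $M'$, and put
$$Y_+=\sum_Q(\xi_{Q,1}+\xi'_{Q,-1}),\qquad Y_-=\sum_Q(\xi_{Q,-1}+\xi'_{Q,1}).$$
The event $\{M\le t,M'\le t\}$ is $\{Y_+=Y_-=0\}$. The count $Y_+$ increases with $G$, and $Y_-$ decreases. Let $p_s=P(\xi_{Q,s}=0\text{ for all }Q)$. Association and the symmetry of $G$ give
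$$P(Y_\pm=0)\ge p_1p_{-1}\ge H_0(t).$$
Both $1\{y>0\}$ and $y-1\{y>0\}$ are nondecreasing on the nonnegative integers. As in Newman (1980), association therefore gives
$$P(Y_+=0)P(Y_-=0)-P(Y_+=Y_-=0)\le-\operatorname{Cov}(Y_+,Y_-).$$
Each indicator is independent of all but $Cu^d$ of the others. By Lemma 2.3, the right side is at most $Cu^dn^{-c}EY_+\le Cu^{d+1/2}n^{-c}$. This proves (3.4) and Theorem 3.1.

**Exactness.** Constants may now depend on $f$. Suppose that
$$I(N_1\cup N_2,t)\le\delta_nI(A_0,t)\tag{3.5}$$
throughout (2.8). Then (2.5), (3.1), (3.2) and (2.3) give $|\pi_n-(1-\alpha)|\le C(\sqrt{\delta_n}+n^{-c})$. We verify (3.5) with $\delta_n=n^{-c}$ in cases (a) and (b), and with $\delta_n=o(1)$ in case (c).

*Case (a).* Near a regular point of $\Gamma$, the set $N$ is eventually empty, by Lemma 3.5. Near a critical point, two of the first partial derivatives of $g$ can be completed to a local coordinate system. Both are $O(\sqrt\epsilon)=o(h)$ on $N$. Since $\Gamma$ is compact, $N$ meets at most $Ch^{2-d}$ blocks. Therefore
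$$I(N_1\cup N_2,t)\le Cu^dh^{2-d}\bar\Phi(t-CB),$$
and (2.7) gives (3.5).

For the other two cases we need an inequality of Remez type. Let $V(\tau)$ be the Lebesgue measure of $\{|g|\le\tau\}$.

**Lemma 3.6** *If $f\in\mathcal F$ is $C^\infty$ and no point of $\Gamma$ is flat, then $V(\eta\tau)\le C\eta^cV(\tau)$ for all $\eta\in(0,1]$ and all sufficiently small $\tau$.*

The lemma applies in both (b) and (c). By Lemma 3.5(1) and (2.2),
$$I(N_1,t)\le Cw^{-d}V(C\rho B\sigma)\,\bar\Phi(t-CB),\qquad I(A_0,t)\ge w^{-d}V(\sigma)\,\bar\Phi(t+1+CB).$$
Hence $I(N_1,t)\le n^{-c}I(A_0,t)$. Together with (3.3), this settles *case (c)*.

*Case (b).* It remains to count the blocks of type 2. By Rolin et al. (2003), the restrictions of the members of a quasianalytic class to compact boxes generate a polynomially bounded o-minimal structure. We use three facts about sets and functions definable in such a structure. For the first two see van den Dries and Miller (1996, Section 4), and for the third see Yomdin and Comte (2004, Chapter 5).

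1. A nonempty set $\Sigma$ satisfies $\dim(\overline\Sigma\setminus\Sigma)<\dim\Sigma$.
2. If $\phi_1,\phi_2$ are continuous on a compact set and $\phi_2$ vanishes wherever $\phi_1$ does, then $|\phi_2|\le C|\phi_1|^c$.
3. The part of a bounded $k$-dimensional set in any ball of radius $r$ can be covered by $C(r/r')^k$ balls of radius $r'\le r$.

Take a compact box containing $\{f\ge\lambda/2\}$. Let $\Sigma$ be the set of its points at which $g\ne0$ and $\partial_ig=0\ne\partial_i^2g$ for some $i$. This set is definable and has dimension at most $d-1$. By the first fact, $\Sigma_0=\overline\Sigma\cap\Gamma$ has dimension at most $d-2$.

If $\Sigma_0$ is empty, then $|g|$ is bounded away from zero on $\Sigma$, and eventually there are no blocks of type 2. Otherwise the second fact gives $\operatorname{dist}(x,\Sigma_0)\le C|g(x)|^c$ on $\overline\Sigma$. The points supplied by Lemma 3.5(2) thus lie in $\Sigma$, within distance $r=h+C\epsilon^c$ of $\Sigma_0$. Apply the third fact first to $\Sigma_0$ and then to $\Sigma$. The number of blocks of type 2 is at most
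$$Cr^{2-d}(r/h)^{d-1}=Crh^{1-d}.$$
So $I(N_2,t)\le Crw^{1-d}\bar\Phi(t-CB)$. Since $r\le n^{-c}$, (2.7) completes the proof of (3.5). □

### 3.2 Proof of Theorem 3.3

The density is built in stages. At each stage there are two continuations that the sample cannot distinguish and that require different thresholds. We choose one for which the given rule fails.

**Building blocks.** Let $\mathcal E_m^\circ$ consist of the smooth functions, of any number of variables, that satisfy $|\partial^\nu\phi|\le C_\eta\eta^{|\nu|}|\nu|!\,m_{|\nu|}$ on each compact set, for every $\eta>0$. This class contains the polynomials. It is closed under sums, products, primitives and substitution of polynomials, by the formulas of Leibniz and Faà di Bruno.

For every bounded open interval, $\mathcal E_m^\circ$ contains a function that is positive on the interval and zero elsewhere. To see this, note that $m_{k-1}/(km_k)$ is decreasing and summable. So there is a decreasing summable sequence $(l_k)_{k\ge0}$ with $l_k\,km_k/m_{k-1}\to\infty$. The sum of independent uniform variables on the intervals $[0,l_k]$ has a smooth density, whose $k$th derivative is bounded by $2^k/(l_0\cdots l_k)$ (Hörmander, 1990, Theorem 1.3.5). This density lies in $\mathcal E_m^\circ$. Being log-concave, it is positive on the interior of its support, and it remains to rescale.

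All auxiliary functions below are taken from $\mathcal E_m^\circ$. Those with compact support have a finite norm
$$\|\phi\|_m=\sup_{x,\nu}\frac{|\partial^\nu\phi(x)|}{|\nu|!\,m_{|\nu|}},$$
and a series with summable norms converges to a member of $\mathcal E_m$.

**The family of densities.** Choose a compactly supported $f_*\ge0$ with $\int f_*<1/2$ and $f_*(0)>\lambda$. By Sard's theorem, after multiplying by a constant we may assume that $\lambda$ is a regular value. Choose a compactly supported density $\varphi\le\lambda/4$ whose support is disjoint from that of $f_*$. Write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$ and set
$$\begin{aligned}v(x)&=\|x\|^2,& g_*&=0&&\text{in case (a)},\\ v(x)&=\|x'\|^2,& g_*&=\Lambda y^2(1-v)&&\text{in case (b)}.\end{aligned}$$
In case (b), $n$ is restricted from now on to a subsequence on which $uB\ge c_*\log u$, with $c_*>0$. With $\varsigma=\int y^2K(x)\,dx$, we take $\Lambda$ so large that $c_*\Lambda\varsigma\ge12$ and that the function $\Theta$ of $f_*$ satisfies $|\Theta|\le\Lambda\varsigma/2$.

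Take $r_*\le1/4$ so small that $f_*>\lambda$ on $\{\|x\|\le2r_*\}$ and the integral of $2\lambda+g_*$ over this ball is less than $1/2$. Let $0\le\zeta\le1$ be supported in this ball and equal to one for $\|x\|\le r_*$. For a profile $\psi$ with $|\psi|\le\lambda$, define the density
$$f_\psi=(1-\zeta)f_*+\zeta\,(\lambda+g_*+\psi\circ v)+c_\psi\varphi,$$
where $c_\psi\in(0,1]$ normalizes the integral. We use profiles
$$\psi=\sum_{j\ge0}a_j\chi_j\omega_j,\qquad a_j>0,$$
with the following ingredients.

- The radii are $r_0=4r_*^2$, $r_1=r_*^2/4$, and numbers $r_{j+1}<r_j/2$ chosen below.
- The function $\chi_j$ is positive on $(r_{j+1},2r_j)$ and zero elsewhere.
- We put $\omega_0=1$. For $j\ge1$, either $\omega_j=1$ (the *quiet* option), or $\omega_j$ is a monic polynomial of even degree whose zeros are all simple and lie in $(2r_{j+1},r_j)$ (the *dense* option).

The zeros of $\psi$ in $(0,r_0]$ are exactly those of the $\omega_j$, and they are simple. Each $a_j$ is chosen last in its stage and may be as small as we like. We can therefore ensure that $\psi$ is smooth, that $|\psi|\le\lambda$, and that $f_\psi>\lambda$ for $r_*\le\|x\|\le2r_*$. The same then holds for the partial sums.

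The contour of $f_\psi$ consists of the contour of $f_*$ and the zeros of $g_*+\psi\circ v$ in $\{\|x\|<r_*\}$. In case (b), a critical point among these zeros must have $y=0$. Since the positive zeros of $\psi$ are simple, in both cases the origin is the only critical point on the contour. The profile is flat at $0$. So the origin is flat in case (a) and has a Hessian of rank one in case (b).

In case (b) we impose one more condition. The contour points created at stage $i\ge1$ have $2r_{i+1}<v<r_i$. As $a_i\to0$, we have $y\to0$ and $\Theta-\Lambda\varsigma(1-v)\to0$ uniformly on them. We take $a_i$ so small that
$$0\le\Theta\le\Lambda\varsigma\,(1-\tfrac32r_{i+1})\qquad\text{at these points.}\tag{3.6}$$

**The two continuations at stage $j\ge1$.** Suppose that $r_j$ and the terms with $i<j$ have been fixed, and let $f_j$ be the corresponding density. Until further notice $g,\mu,\Theta,D$ and $A_0$ refer to $f_j$, constants may depend on $f_j$, and $n\to\infty$.

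The contour of $f_j$ is the disjoint union of a compact set $\Gamma'$ of regular points and the set
$$\Pi=\{x:\ \|x\|<r_*,\ v(x)\le r_j,\ g_*(x)=0\}.$$
This set is a $d$-dimensional ball in case (a) and a $(d-1)$-dimensional disc in case (b). Near $\Pi$ we have $g\ge0$, and hence $\mu\ge0$. Define
$$A^{\rm d}=A_0,\qquad A^{\rm q}=A_0\setminus\big((\Pi\setminus\{0\})\times\{1\}\big),$$
and let $H^{\rm d}$ and $H^{\rm q}$ be the distribution functions of the corresponding maxima.

Given $n$, take $r_{j+1}=n^{-8}$. Under the dense option, take the zeros of $\omega_j$ to be $n^{-7}$-dense in $[0,r_j]$. Let $f$ be any completion of the construction in which the terms with $i\ge j$ change the profile and the density by at most $n^{-8}$. We claim that, uniformly over such completions,
$$\sup_t|F_{n,f}(\sigma t)-H^\bullet(t)|\to0,\tag{3.7}$$
where $\bullet\in\{{\rm d},{\rm q}\}$ is the option taken at stage $j$.

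Indeed, the signs of $f-\lambda$ and $f_j-\lambda$ agree outside the $Cn^{-4}$-neighborhood of $\Pi$. Under the dense option, the zeros of $f-\lambda$ are $n^{-3}$-dense in $\Pi$. Under the quiet option, $f(0)=\lambda$, and $f>\lambda$ on that neighborhood except within $Cn^{-4}$ of the origin. Take the index set in (2.1) for $f_j$, and remove $(\Pi\setminus\{0\})\times\{1\}$ under the quiet option. For each sign, the result is within Hausdorff distance $Cn^{-3}$ of the index set for $f$.

The Lipschitz constant of $\widehat f_n/\sigma$ is at most $Cn^{3/2}$, so the suprema over the two index sets differ by at most $\sigma/n$. The laws of the sample under $f$ and $f_j$ are within $Cn^{-7}$ in total variation. Lemma 2.2, applied to $f_j$, now gives (3.7) in the same way as it gave (2.3).

**Comparison in case (a).** We show that
$$H^{\rm d}(t)\le H^{\rm q}(t)^2+o(1)\qquad\text{uniformly in }t.\tag{3.8}$$
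We may assume (2.8). Let $\Pi_h$ consist of the points of $\Pi$ at distance at least $\sqrt d\,h$ from its boundary, so that $\mu=0$ on $\Pi_h$. Put $H(t)=P(\max_{\Pi_h}G\le t)$. By association,
$$H^{\rm d}(t)\le P\Big(\max_{\Pi_h}|G|\le t\Big)\le H(t)^2.$$
Let $A'$ be the closure of $A^{\rm q}\setminus(\Pi_h\times\{-1\})$. Since $D$ shrinks to the contour, $A'$ has three parts.

- The part near $\partial\Pi$ meets $o(w^{-d})$ cells, and $s\mu\le0$ on it.
- The part near $\Gamma'$ meets at most $C(\sigma u^2+w)w^{-d}$ cells, and $s\mu\le CB$ on it.
- The remaining part is the pair $(0,1)$.

Therefore $I(A',t)=o(w^{-d})\bar\Phi(t)$, whereas $I(\Pi_h\times\{-1\},t)\ge cw^{-d}\bar\Phi(t)$. By (2.5), $H^{\rm q}(t)\ge H(t)-o(1)$. This proves (3.8).

**Comparison in case (b).** We find $t_n$ such that
$$H^{\rm d}(t_n)\to0,\qquad H^{\rm q}(t_n)\to1.\tag{3.9}$$
On $\Pi$ we have $\Theta=\Lambda\varsigma(1-v)\ge\Theta_*:=\Lambda\varsigma(1-r_j)$. By (3.6) and the choice of $\Lambda$, there is a $\delta>0$ with $|\Theta|\le\Theta_*-2\delta$ on $\Gamma'$. Define $\tau_n$ and $t_n$ by
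$$\bar\Phi(\tau_n)=w^{d-1}\log u,\qquad t_n=\tau_n+B\Theta_*.$$
On our subsequence $h=n^{-1/(d+4)+o(1)}$, so $\tau_n^2/u^2\to2(d-1)/(d+4)$. In particular $\tau_n\ge u/2$, and $t_n$ satisfies (2.8). By (2.2), $I(\Pi\times\{1\},t_n)\ge c\log u$. So (2.4) gives the first half of (3.9).

For the second half, note that $\sigma=h^2/B\le h^2u$. The set $A^{\rm q}$ has three parts.

- The part near $\Gamma'$ lies within $C\sigma u^2\le w$ of $\Gamma'$, so it meets at most $Cw^{1-d}$ cells. On it, $s\mu\le B(\Theta_*-\delta)$. It contributes at most $Ce^{-\tau_nB\delta}\log u\le Cu^{-c_*\delta/2}\log u$ to $I(A^{\rm q},t_n)$.
- The part near $\Pi$ with $s=-1$ has $s\mu\le0$ and $y^2\le C\sigma u^2\le Ch^2u^3$. It meets at most $Cu^{5/2}w^{1-d}$ cells. It contributes at most $Cu^{5/2}e^{-\tau_nB\Theta_*}\log u\le Cu^{-1/2}\log u$, because $\Theta_*\ge\Lambda\varsigma/2$ and $c_*\Lambda\varsigma\ge12$.
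- The pair $(0,1)$ contributes at most $C\bar\Phi(\tau_n-CB)$.

Thus $I(A^{\rm q},t_n)\to0$, and (2.4) completes the proof of (3.9).

**Choice of the option.** Fix a small $\eta>0$, depending only on $p$ and $q$. By (3.8) in case (a), and by (3.9) in case (b), the sets
$$T^{\rm d}=\{t:H^{\rm d}(t)\ge p-\eta\},\qquad T^{\rm q}=\{t:H^{\rm q}(t)\le q+\eta\}$$
are disjoint for large $n$. Choose such an $n=n_j>n_{j-1}$ for which also $2n^{-8}<r_j$ and the error in (3.7) is at most $\eta$. Under $f_j$, one of the two sets contains $b_n/\sigma$ with probability at most $1/2$. Take the corresponding option.

Finally, choose $a_j$ so small that the earlier conditions hold and that both $\|a_j\chi_j\omega_j\|_m$ and $\|f_{j+1}-f_j\|_m$ are at most $2^{-j}n_j^{-8}$.

The limit $f$ belongs to $\mathcal F\cap\mathcal E_m$, and at each stage it is one of the completions covered by (3.7). At $n=n_j$, the event $p\le F_{n,f}(b_n)\le q$ therefore implies that $b_n/\sigma$ lies in the chosen set. Its probability under $f$ is at most $1/2+Cn_j^{-7}$. □

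## 4 Further examples and outlook

Lemma 2.1 of Mammen and Polonik bounds the coverage by means of
$$Z_n=\sup_{|g|\le\beta_n}|\widehat f_n-f|\qquad\text{and}\qquad Z_n^0=\sup_\Gamma|\widehat f_n-f|,$$
where in their application $\beta_n\ge\sigma$. At a critical level, neither statistic need give the right threshold, even if its distribution is known. Consider the analytic density
$$f(x)=c_d(1+\|x\|^4)e^{-\|x\|^2},\qquad\lambda=2c_d/e,$$
with normalizing constant $c_d$. It is strictly decreasing in $\|x\|$, and $\mathcal C$ is the unit ball. Near $\Gamma$ we have $|g|\asymp\operatorname{dist}(\cdot,\Gamma)^3$. The Hessian vanishes on $\Gamma$, so $|\theta|\le n^{-c}$ on $D$.

Use the drift $\theta$ for the contour and the tube, and the drift $\mu$ for $A_0$. In the range (2.8), counting cells and applying (2.6) gives
$$\begin{aligned}I(\Gamma\times\{\pm1\},t)&\asymp w^{1-d}\,\bar\Phi(t),\\ I(A_0,t)&\asymp w^{-d}(\sigma/u)^{1/3}\,\bar\Phi(t),\\ I(\{|g|\le\sigma\}\times\{\pm1\},t)&\asymp w^{-d}\sigma^{1/3}\,\bar\Phi(t).\end{aligned}$$
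Each line is of smaller order than the next. By Lemmas 2.2 and 2.3, the $(1-\alpha)$-quantile of $Z_n^0$ gives coverage tending to 0, and that of $Z_n$ gives coverage tending to 1. By Theorem 3.2(b), the threshold $\widehat b_n$ gives coverage $1-\alpha+O(n^{-c})$.

The lower bounds do not depend on the use of $\mathcal C^-$ in (1.1). In the examples of Theorem 3.3, every contour point other than the origin is regular. Replacing $\mathcal C^-$ by $\mathcal C$ removes at most the pair $(0,1)$ from (2.1), and this changes $F_{n,f}$ by $o(1)$.

Our results concern the calibration of the regions (1.1) for a given kernel and bandwidth. We do not claim that these regions have minimal size, and Theorem 3.2 is not claimed to be uniform in $f$. The cases $d=1$ and $\lambda=\max f$ are not covered, because our proofs need a contour that meets polynomially many cells. Bandwidths with $nh^{d+4}\asymp\log n$ also remain open. There the bias changes exceedance probabilities by powers of $n$, so singular sets of codimension two can no longer be neglected.

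## 5 Appendix

### 5.1 Proof of Lemma 2.1

Write $F=F_{n,f}$ and $b^\circ=\inf\{b:F(b)\ge p\}$. On the given event $b_n\ge b^\circ$, and $P(S_n\le b^\circ)\ge p$. On the same event, $S_n\le b_n$ implies $F(S_n)\le q$, which has probability at most $q$. □

### 5.2 Proof of Lemma 2.2

The translates of a compactly supported Lipschitz kernel have uniformly polynomial covering numbers. The bound on $W_n$ is therefore the usual consequence of Talagrand's inequality (Giné and Guillou, 2002). Since $R\in C^4$, the field $G$ has $C^1$ paths, and the supremum of $|G|+h\|\nabla G\|$ over a block has a Gaussian tail that does not depend on $n$. As $f$ is a Lipschitz density, $\{f\ge\lambda/4\}$ is covered by $C$ unit balls. A union bound proves (i).

For (ii) and (iii) we use three results on centered $k$-vectors whose coordinates have variances in $[1/2,2]$. They are in Chernozhukov et al. (2017): see Proposition 2.1, Remark 4.1 with the proof of Theorem 4.1, and Lemma A.1 (Nazarov's inequality).

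- Take $n$ i.i.d. vectors with coordinates bounded by $T\ge1$. Their normalized sum and the Gaussian vector with the same covariance give any rectangle probabilities that differ by at most $C(T^2\log^7(kn)/n)^{1/6}$.
- For two Gaussian vectors whose covariances differ entrywise by at most $\Delta$, the corresponding difference is at most $C\Delta^{1/3}\log^{2/3}k$.
- A Gaussian vector $Y$ satisfies $P(Y\le z+\eta)-P(Y\le z)\le C\eta\sqrt{\log k}$ for all $z\in\mathbb R^k$ and $\eta>0$.

Replace $A$ by an $n^{-3}$-net with at most $n^C$ points. The Lipschitz constant of $W_n$ is at most $C/(\sigma h^{d+1})\le Cn^{3/2}$. By (i), both maxima change by at most $1/n$, outside an event of probability at most $C/n$. The third result now gives (iii). On $D$, the covariances of $W_n$ and $G$ differ by $O(h+\sigma u^2)$. The first two results, with $T=Ch^{-d/2}$, then give (ii). □

### 5.3 Proof of Lemma 2.3

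Let $z$ be the center of a cell $Q$. Write $G(x)=R((x-z)/h)G(z)+G'(x)$. The field $G'$ is independent of $G(z)$ and vanishes at $z$. If $U=\sup_Q|G'|$, then $uU$ has a Gaussian tail, uniformly in $n$. For $0\le\tau\le3u$, (2.6) gives
$$P\Big(\sup_QG>\tau\Big)\le2E\bar\Phi(\tau-U)\le2\bar\Phi(\tau)\,Ee^{(\tau+1)U}\le C\bar\Phi(\tau).$$
The signed cells with $3u<\tau_{Q,s}<\infty$ contribute at most $Cn\bar\Phi(3u)\le1/n$ in total. This proves the first part of (2.4). Since $\tau_{Q,s}\ge c_0u/2$, it also proves the bound on $\max E\xi_{Q,s}$.

For the second part, choose a point attaining $\tau_{Q,s}$ in each signed cell that meets $A$. Let $Y$ count the exceedances at these points, so that $EY=I(A,t)$. Exceedances of opposite signs have nonpositive covariance. Consider two points $x,x'$ of the same sign, with thresholds $\tau\le\tau'$ and correlation $\varrho$. The probability of two exceedances is at most
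$$\bar\Phi\big(\tau\sqrt{2/(1+\varrho)}\big)\le\bar\Phi(\tau)\,e^{-\tau^2(1-\varrho)/4}.$$
We have $1-R(z)\ge c\min(\|z\|^2,1)$. So the bound is at most $\bar\Phi(\tau)\exp(-c\|x-x'\|^2/w^2)$ when $\|x-x'\|\le2\sqrt d\,h$. More distant points are independent. Summing over the cells gives $\operatorname{Var}Y\le CI(A,t)$, and Chebyshev's inequality gives $P(Y=0)\le C/I(A,t)$.

Finally, put $I=I(A,t)$. By (2.4), the loss in (2.5) is at most $\min\{C/I,\ C\delta I+1/n\}\le C\sqrt\delta+1/n$. □

### 5.4 Proof of Lemma 3.5

Let $x\in N$, say with $g(x)>0$. Then $g>0$ on the open ball of radius $\ell$ around $x$, and $\sqrt\epsilon\le\ell\rho^2$. For a unit vector $e$,
$$0\le g(x-\sqrt\epsilon\,e)\le2\epsilon-\sqrt\epsilon\,\partial_eg(x)+C\epsilon.$$
This gives $\|\nabla g(x)\|\le C\sqrt\epsilon$, which is Glaeser's classical inequality. Similarly,
$$0\le g(x+\ell e)+g(x-\ell e)\le4\epsilon+\ell^2\partial_e^2g(x)+C\ell^3,$$
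so all eigenvalues of $\nabla^2g(x)$ are at least $-C\rho^4$.

Choose one point $x\in N$ in each block that meets $N$. Assign type 1 if $|\partial_i^2g(x)|\le\rho$ for all $i$, and type 2 otherwise. By symmetry we may again take $g(x)>0$.

For type 1, the bounds on the trace and on the eigenvalues give $\|\nabla^2g(x)\|\le C\rho$. Within distance $2\sqrt d\,h$ of $x$ we then have
$$|g|\le C(\epsilon+h\sqrt\epsilon+\rho h^2+h^3)\le C\rho h^2.$$
This also bounds $\mu=K_h*g/\sigma$ on the block.

For type 2, the same expansion gives $|g|\le Ch^2$ and $|\mu|\le CB$. Moreover $\partial_i^2g(x)>\rho$ for some $i$. Any other point $z\in N$ of the block satisfies $|\partial_ig(z)-\partial_ig(x)|\le C\sqrt\epsilon$, and hence
$$|\nabla\partial_ig(x)\cdot(z-x)|\le C(\sqrt\epsilon+h^2)\le Ch\rho^4.$$
These points lie in a slab of width $Ch\rho^3\le w$, so they meet at most $Cu^{d-1}$ cells.

On the segment $x+te_i$, $|t|<\ell$, we have $\partial_i^2g\ge\rho/2$. So $g$ has its minimum over the segment at a point with $|t|\le C\sqrt\epsilon/\rho<\ell$. At that point $\partial_ig=0$ and $0<g\le2\epsilon$. □

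### 5.5 Proof of Lemma 3.6

At each point of $\Gamma$, some directional derivative $\partial_e^kg$ with $k\ge1$ is nonzero. Take a closed box around the point, with an edge parallel to $e$, on which $|\partial_e^kg|\ge c$. Finitely many such boxes cover $\{|g|\le\tau\}$ for small $\tau$.

Consider a segment crossing one box in direction $e$, and let $J$ be a component of $\{|g|\le\tau\}$ on it. A $k$th divided difference at equally spaced points shows that $|J|\le C\tau^{1/k}$. So for small $\tau$, $J$ is not the whole segment, and $|g|=\tau$ at one of its ends.

Let $J'=J\cap\{|g|\le\eta\tau\}$, and suppose that $|J'|>0$. Then $J'$ contains $k+1$ points at mutual distances at least $|J'|/(k+1)$. Lagrange interpolation at these points gives
$$\tau\le C\eta\tau\,(|J|/|J'|)^k+C|J|^{k+1}.$$
The last term is at most $\tau/2$ for small $\tau$. Hence $|J'|\le C\eta^{1/k}|J|$. Summing over components, integrating over segments and summing over boxes proves the lemma. □
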